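# The Price of Not Knowing the Receivers in Cooperative Bandits Over Directed Networks

Claude

*Autonomous unpublished manuscript*

**SUMMARY** This paper studies $N$ agents that play an adversarial $K$-armed bandit problem with agent-dependent rewards for $T$ rounds. On a directed network, an agent sees whom it hears but not who hears it. We ask how much of the benefit of cooperation survives this ignorance. We give a policy that needs no knowledge of the network and, for long horizons, has pseudo-regret $O(N\sqrt{T\ln K}+\sum_C\sqrt{|C|KT})$, where $C$ ranges over the strongly connected components. No such policy can keep this guarantee and beat it by more than a constant factor on even one fixed graph. Agents that know their positions can do much better. We construct a graph on which they attain $O(N\sqrt{T\ln K})$, while agents that know the graph only up to isomorphism suffer $\Omega(N\sqrt{KT})$, as if there were no links. The worst-case price of ignorance is therefore exactly of order $\sqrt{K/\ln K}$. Against an adaptive opponent, the same price arises on uniformly connected time-varying networks.

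***key words:*** *multi-armed bandit problem, multi-agent system, directed network, regret lower bound*

## 1. Introduction

In the adversarial multi-armed bandit problem, a player repeatedly selects an arm and observes only its reward, which is set by an opponent. The Exp3 policy has pseudo-regret $O(\sqrt{KT\ln K})$ [1], and the INF policy attains the optimal order $\sqrt{KT}$ [2]. A group of agents can reduce the dependence on $K$ by sharing the work of exploration.

For common rewards, Cesa-Bianchi et al. obtained a per-agent regret of order $K^{1/4}\sqrt{T\ln K}$ on large connected undirected graphs, without knowledge of the topology [3]. Bar-On and Mansour bounded the regret of each agent in terms of its degree [4]. Qiu et al. determined the minimax rate, up to logarithms, when every agent is charged the network-average loss and a symmetric gossip matrix is given [5]. Gatmiry and Schneider treated full-information learning under an arbitrary known pattern of feedback [6]. In these works, either the links are bidirectional or the pattern of communication is known.

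Nakamura et al. removed both conditions and proposed a consensus-based Exp3 policy for directed time-varying networks [7]. Their weights are only row-stochastic, so an agent can choose them without knowing its receivers. Their stated bound has worst-case order $N\sqrt{KT\ln K}$, as for independent agents, and they left the effect of connectedness open.

This paper asks what *any* policy with so little knowledge can gain from a directed network. We show that it can pool observations fully within strongly connected components, and that it cannot safely gain more. We then show that the obstacle is the missing knowledge, since informed agents can attain the full-information rate on a graph with no cycles.

The lower bounds draw on two earlier ideas. The first is the trade-off between regrets on different instances, studied by Lattimore [8] and, for multitask bandits with unknown similarity, by Wang et al. [9]. The second is the indistinguishability of local views in anonymous networks, used by Angluin [10] and by Hendrickx and Tsitsiklis [11]. In contrast to the anonymous setting, our agents have unique labels.

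Section 2 describes the model and the policy. Section 3 gives the regret bounds for general networks. Section 4 constructs the networks on which ignorance is most costly, and Sect. 5 concludes.

## 2. Consensus-Based Team Policy

Let $\mathcal V$ be a set of $N$ agents and let $\mathcal K=\{1,\dots,K\}$, $K\ge2$, be the set of arms. In round $t\in\{1,\dots,T\}$, agent $i$ chooses arm $k_i(t)$ and observes its reward $X_{i,k_i(t)}(t)$, where $X_i(t)\in[0,1]^K$. It then broadcasts a message of arbitrary size along its outgoing links in the directed graph $\mathcal G(t)=(\mathcal V,\mathcal E(t))$. The graphs are fixed in advance.

The opponent is *oblivious* if it draws all rewards in advance, and *adaptive* if the rewards may depend on choices in earlier rounds. It is oblivious unless stated otherwise.

An *informed* policy knows all the graphs and the position of every agent in them. In a *blind* policy, all agents run the same program. The inputs of an agent are $K$, $T$, its label, private and shared random bits, its observed rewards, and the labeled messages that it receives. Labels are distinct numbers in $[0,1]$, assigned arbitrarily.

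The following assumption is in force throughout. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Assumption 1:** $T\ge2$ and $T\ge K^4\ln^2T$.

Put $\tau_0=\lfloor T/(K^3\ln T)\rfloor\ge1$. A *team* of size $n$ and block length $\tau\le\tau_0$ consists of at most $2T/\tau$ disjoint time intervals, called blocks, each of at most $\tau$ rounds. Each block is served by a *crew* of $n$ agents. Before its block starts, every crew member must receive the final data of all members of the preceding crew, directly or by relay. No link in the opposite direction is needed.

The parameters of a team are

$$\beta=\sqrt{\frac{\ln K}{T}},\quad \gamma=\sqrt{\frac nT},\quad V=2\beta K\tau,\quad \rho=10K(1+V),\quad \lambda=576\rho .$$

For $\theta\in\mathbb R^K$, define

$$\Phi(\theta)=\max_p\Big\{p^\top\theta-\sum_kf(p_k)\Big\},\qquad f(u)=\frac{u\ln u}{\beta}-\frac{4\sqrt u}{\gamma}-\lambda\ln u,$$

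where $p$ ranges over positive probability vectors. Let $p(\theta)$ be the maximizer. Such hybrid regularizers appear in [12], [13]. With $h_k=1/f''(p_k(\theta))$, put

$$H(\theta)=\operatorname{diag}(h)-\frac{hh^\top}{\sum_kh_k},\qquad \|y\|_\theta^2=y^\top H(\theta)y .$$

The team carries a state $S\in\mathbb R^K$, initially zero. At the start of a block, each crew member $i$ sets its local variables to $\theta=S$ and $y=0$. In each round, it does the following.

1. It draws $k_i(t)$ from $q=p(\theta)+8H(\theta)y$, using private randomness.
2. It adds $\hat X_i(t)=X_{i,k_i(t)}(t)\,e_{k_i(t)}/q_{k_i(t)}$ to $y$, where $e_k$ is the $k$th unit vector.
3. If $\|y\|_\theta^2\ge\rho$, it *resets*: it replaces $\theta$ by $\theta+2y$ and $y$ by $0$.

Let $Y_i$ be the sum of $\hat X_i(t)$ over the block. The next crew starts from the consensus value

$$S'=S+\frac1n\sum_iY_i. \tag{1}$$

Between resets, $q$ is affine in the estimates. This lets the averaging in (1) cancel the cost of the sampling noise, much as in local stochastic gradient descent on quadratic functions [14].

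## 3. Regret Analysis

As in [7], the group is compared with the best common arm:

$$\overline{\mathrm{Regret}}=\max_{k\in\mathcal K}\ \mathbb E\Big[\sum_{i\in\mathcal V}\sum_{t=1}^T\big(X_{i,k}(t)-X_{i,k_i(t)}(t)\big)\Big].$$

The *worst-case regret* of a policy on a network is the supremum over rewards and labels. For a fixed arm $k$, the regret against $k$ is additive over agents and rounds.

We use three standard facts.

- **(F1)** A single agent can guarantee pseudo-regret $O(\sqrt{Kt})$ over $t$ rounds [2]. Hence, independent play is a blind policy with regret $O(N\sqrt{KT})$.
- **(F2)** Every policy on every network has worst-case regret $\Omega(N\sqrt{T\ln K})$. To see this, give all agents the same table of independent fair bits. Each agent earns $T/2$ on average, while the expected maximum of $K$ independent Binomial$(T,1/2)$ variables is $T/2+\Omega(\sqrt{T\ln K})$ for $T\ge K$; see [15].
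- **(F3)** For $0\le\delta\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(1/2+\delta))=-\frac12\ln(1-4\delta^2)\le4\delta^2$.

We first check that the team policy is well defined. Write $p=p(\theta)$, $H=H(\theta)$, and $\bar y=\sum_kh_ky_k/\sum_kh_k$. Then

$$h_k\le\min\{\beta p_k,\ \gamma p_k^{3/2},\ p_k^2/\lambda\},\qquad \|y\|_\theta^2=\sum_kh_k(y_k-\bar y)^2\le\sum_kh_ky_k^2 .$$

It follows that

$$|(Hy)_k|=h_k|y_k-\bar y|\le p_k\|y\|_\theta/\sqrt\lambda. \tag{2}$$

The entries of $Hy$ sum to zero, and $\|y\|_\theta^2<\rho$ in step 1. Thus, $q$ is a probability vector with $q\ge p/2$.

Let $\mathbb E_t$ denote the conditional expectation over the draw in round $t$. Dropping $i$ and $t$, we have $\mathbb E_t\hat X=X$ and

$$\|\hat X\|_\theta^2\le\frac4\lambda,\qquad \|X\|_\theta^2\le\min\Big\{\beta,\frac1\lambda\Big\},\qquad \mathbb E_t\|\hat X\|_\theta^2\le\sum_k\frac{h_k}{q_k}\le2\min\{\beta K,\gamma\sqrt K\}. \tag{3}$$

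**Lemma 1:** If $\|y\|_\theta\le4\sqrt\rho$, then $\Phi(\theta+y)\le\Phi(\theta)+p(\theta)^\top y+\|y\|_\theta^2$.

**Proof:** Put $z_k=y_k-\bar y$ and $F_k(d)=f(p_k+d)-f(p_k)-f'(p_k)d$. By the optimality of $p$, the number $\theta_k-f'(p_k)$ does not depend on $k$. Therefore,

$$\Phi(\theta+y)-\Phi(\theta)-p^\top y\le\sum_k\sup_{d>-p_k}\{dz_k-F_k(d)\}.$$

On $(0,4p_k/3]$, we have $f''\ge(9/16)f''(p_k)\ge1/(2h_k)$. Hence, $F_k(d)\ge d^2/(4h_k)$ for $d\le p_k/3$. Moreover, (2) gives $F_k'(p_k/3)\ge p_k/(6h_k)\ge|z_k|$, so larger values of $d$ do not increase the supremum. The $k$th term is thus at most $h_kz_k^2$. □

Now fix a block and condition on its rewards and on everything before it. Write $\|\cdot\|=\|\cdot\|_S$. For crew member $i$, let $I_i$ indicate that it resets at least once, and define

$$\pi_i=\mathbb EI_i,\quad w_i=(1-I_i)Y_i,\quad \sigma_i^2=\mathbb E\|w_i-\mathbb Ew_i\|^2,\quad D_i=\sum_t\|\hat X_i(t)\|_{\theta(t)}^2,$$

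where $\theta(t)$ is its local state in round $t$. The quantity $D_i$ is the usual cost of bandit feedback. The next lemma shows that almost all of it is accounted for by the variance of $w_i$ and by resets.

**Lemma 2:** $\mathbb ED_i\le\sigma_i^2+\pi_i\rho/2+3\beta\tau$.

**Proof:** We omit $i$. Let $\xi$ be the sum of the martingale differences $d_t=\hat X(t)-X(t)$ up to and including the round of the first reset, or over the whole block if there is none. By (3), $\|d_t\|\le1$ and $\mathbb E_t\|d_t\|^2\le V/\tau$ in these rounds. Hence, $\mathbb E\xi=0$, and every partial sum $\xi'$ satisfies $\mathbb E\|\xi'\|^2\le V$.

Expanding the fourth power gives

$$\mathbb E_t\|\xi'+d_t\|^4\le\|\xi'\|^4+(10\|\xi'\|^2+2)V/\tau .$$

Thus, $\mathbb E\|\xi\|^4\le10V(1+V)$. Since $Is\le I\rho/4+s^2/\rho$ for every real $s$, we obtain

$$\mathbb E[I\|\xi\|^2]\le\pi\rho/4+V/K=\pi\rho/4+2\beta\tau. \tag{4}$$

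On the event $I=0$, we have $w-\mathbb Ew=\xi+b$, where $b=\sum_tX(t)-\mathbb Ew$ is deterministic. By the Cauchy–Schwarz inequality, the vector $m=\mathbb E[(1-I)\xi]=\mathbb E[(\pi-I)\xi]$ satisfies $\|m\|^2\le\pi(1-\pi)V$. Therefore,

$$\begin{aligned}\sigma^2&\ge\mathbb E[(1-I)\|\xi\|^2]-2\|m\|\|b\|+(1-\pi)\|b\|^2\\&\ge\mathbb E[(1-I)\|\xi\|^2]-\pi V.\end{aligned} \tag{5}$$

By (3), the rounds that enter $\xi$ contribute at most $\mathbb E\|\xi\|^2+\beta\tau$ to $\mathbb ED$, and the later rounds contribute at most $\pi V$. The claim follows from (4), (5), and $2V\le\rho/4$. □

**Theorem 1:** Suppose that the rewards of each block are determined before the block starts. Then the expected regret of a team of size $n$ against any arm, summed over its crews and blocks, is $O(B_n)$, where

$$B_n=n\sqrt{T\ln K}+\sqrt{nKT}.$$

**Proof:** The resets of an agent divide a block into phases. Consider a phase with local state $\theta$ and final sum $y$, and let $D$ be its contribution to $D_i$. The reward in a round equals $q^\top\hat X$. Hence, the reward in the phase equals

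$$p(\theta)^\top y+4\|y\|_\theta^2-4D. \tag{6}$$

By (3), $\|y\|_\theta\le2\sqrt\rho$. Lemma 1 then shows that (6) is at least

$$\tfrac12\{\Phi(\theta+2y)-\Phi(\theta)\}+2\|y\|_\theta^2-4D.$$

Let $\Gamma_i$ be the reward of agent $i$ in the block. Summing over its phases, we have

$$\Gamma_i\ge\begin{cases}\frac12\{\Phi(S+2Y_i)-\Phi(S)\}+2\rho-4D_i,& I_i=1,\\[2pt] p(S)^\top w_i+4\|w_i\|^2-4D_i,& I_i=0.\end{cases} \tag{7}$$

Put $\nu=n-\frac12\sum_iI_i$ and $W=\sum_iw_i$. Equation (1) can be written as the convex combination

$$S'=\sum_{i:I_i=1}\frac1{2n}(S+2Y_i)+\frac\nu n\Big(S+\frac W\nu\Big).$$

We have $\nu\ge n/2$. Also $\|W/\nu\|\le\sqrt\rho$, because at most $\nu$ agents have $I_i=0$. The convexity of $\Phi$, Lemma 1, and (7) give

$$n\{\Phi(S')-\Phi(S)\}-\sum_i\Gamma_i\le\frac2n\|W\|^2+\sum_i\big(4D_i-4\|w_i\|^2-2\rho I_i\big). \tag{8}$$

The vectors $w_i$ are independent under our conditioning. Thus, $\mathbb E\|W\|^2\le\sum_i(n\|\mathbb Ew_i\|^2+\sigma_i^2)$. By Lemma 2 and (3), the expectation of the right-hand side of (8) is at most

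$$\sum_i\Big[\Big(4-\frac2n\Big)(\mathbb ED_i-\sigma_i^2)-2\rho\pi_i+\frac2n\mathbb ED_i\Big]\le12n\beta\tau+4\gamma\sqrt K\,\tau. \tag{9}$$

Let $S_{\rm end}$ be the final state of the team. For any arm $k$, substituting $u=(1-1/T)e_k+\mathbf 1/(KT)$ in the definition of $\Phi$ yields

$$\Phi(S_{\rm end})-\Phi(0)\ge u^\top S_{\rm end}-\frac{\ln K}\beta-\frac{4\sqrt K}\gamma-\lambda K\ln T .$$

Since the estimates are unbiased, $n\,\mathbb E[u^\top S_{\rm end}]$ is at least the expected total reward of arm $k$ for the team, minus $n$. Summing (8) and (9) over the blocks, we bound the regret by

$$n+\frac{n\ln K}{\beta}+\frac{4n\sqrt K}{\gamma}+n\lambda K\ln T+24n\beta T+8\gamma\sqrt K\,T .$$

Finally, Assumption 1 and $\tau\le\tau_0$ give $\lambda K\ln T=O(\sqrt T+\beta T)$. Every term is therefore $O(B_n)$. □

For a directed graph $\mathcal G$, define

$$B(\mathcal G)=\sum_CB_{|C|}=N\sqrt{T\ln K}+\sum_C\sqrt{|C|KT},$$

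where $C$ ranges over its strongly connected components. Blind agents can attain this value.

**Proposition 1:** There is a blind policy with the following property. Let $\mathcal G$ be the union of the graphs $\mathcal G(t)$. Suppose that every link within a component is active at least once in any $P$ consecutive rounds, and that $|C|P\le\tau_0$ for every component $C$. Then $\overline{\mathrm{Regret}}=O(B(\mathcal G))$.

**Proof:** Divide time into blocks of length $\tau_0$. Every agent forwards everything it knows, including the labels of the agents it has heard. In the first block, the agents play independently, at cost $O(N\sqrt{K\tau_0})=O(N\sqrt T)$ by (F1).

After $|C|P$ rounds, each member of $C$ knows all links within $C$. Its component in the graph known to it is then exactly $C$. From the second block on, $C$ serves as the crew of two teams, one for even blocks and one for odd blocks, as in [5], [16]. The data of each block reach all members during the next block. Theorem 1 completes the proof. □

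On a strongly connected network, the regret per agent is $O(\sqrt{T\ln K}+\sqrt{KT/N})$. For $N\gg\sqrt K$ and long horizons, this improves the order $K^{1/4}\sqrt{T\ln K}$ of [3], and it allows directed links and agent-dependent rewards.

The policy makes no use of links between components. The next result shows that no blind policy with the same guarantee can profit from them on any fixed graph.

**Theorem 2:** Let $n_0\ge1$, $\kappa\ge1$, and $T\ge4096\kappa^2K$. Consider all fixed directed graphs, with any number of agents, whose components have at most $n_0$ agents. Suppose that a blind policy has worst-case regret at most $\kappa B(\mathcal G)$ on every such graph $\mathcal G$. Then its worst-case regret is $\Omega(B(\mathcal G)/\kappa)$ on every such graph.

**Proof:** Fix $\mathcal G$ and draw the labels independently and uniformly. All rewards below are independent Bernoulli variables with means constant in time. Let $r_C(k)$ be the expected regret of component $C$ against arm $k$.

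Add $m$ copies of $C$ to the graph. Each copy has the same internal links, incoming links, and reward means as $C$, and has no outgoing links. The original agents observe no change, and each copy behaves like $C$ in distribution. The hypothesis for the enlarged graph gives

$$m\,r_C(k)-NT\le\kappa\big(B(\mathcal G)+mB_{|C|}\big).$$

Letting $m\to\infty$, we obtain, for all reward means,

$$r_C(k)\le\kappa B_{|C|}. \tag{10}$$

Put $\Delta_C=4\kappa B_{|C|}/(|C|T)$, so that $\Delta_C\le8\kappa\sqrt{K/T}\le1/8$. In the base instance, arm 1 has mean $1/2+\Delta_C$ in each component $C$, and all other means are $1/2$. For one component $C$ and one arm $k\ne1$, the alternative instance raises the mean of $k$ to $1/2+2\Delta_C$ in $C$ only.

By (10), the expected fraction of the choices of $C$ that fall on arm 1 is at least $3/4$ in the base instance and at most $1/4$ in the alternative. By Pinsker's inequality, the divergence between the two histories is at least $1/2$. The chain rule and (F3) then show that, in the base instance, $C$ chooses $k$ at least $1/(32\Delta_C^2)$ times in expectation.

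Write $a_C=|C|\sqrt{T\ln K}$ and $b_C=\sqrt{|C|KT}$. In the base instance, we conclude that

$$r_C(1)\ge\frac{K-1}{32\Delta_C}\ge\frac{b_C^2}{256\kappa(a_C+b_C)}\ge\frac{b_C-a_C}{256\kappa}.$$

The base instance is the same for all components. Hence, the worst-case regret $R$ on $\mathcal G$ satisfies $\sum_C(b_C-a_C)\le256\kappa R$. By (F2), $\sum_Ca_C=O(R)$. Together, these give $B(\mathcal G)=O(\kappa R)$. □

For example, take $n_0=1$. If a blind policy always guarantees the order $N\sqrt{KT}$ of independent play, then it cannot improve on this order on any acyclic graph. The hard instance here even gives all agents identical reward distributions.

## 4. Network Examples

Theorem 2 uses the fact that the agents do not know the size of the network. In this section, the blind policy may be designed for the very graph on which it runs. Only the placement of the agents is unknown.

Let $\mathbb A$ be an abelian group of order $M\ge2$, whose elements are called *types*, and let $L\ge1$. A *line* of length $j$ is a sequence of $j$ groups of $K$ vertices, placed in layers $1,\dots,j$. Every vertex of a group hears every vertex of the preceding group. There are no links within a group. Each line has a type, which its vertices share.

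The graph $\mathcal H(\mathbb A,L)$ is defined as follows.

- There are $4ML$ *long lines* of type $0$ and length $L$.
- For each type $c$ and each $j\in\{1,\dots,L-1\}$, there is one *short line* of type $c$ and length $j$.
- Every vertex in layer $s+1$ also hears the last groups of the short lines of length $s$ whose types differ from its own.

Thus, each vertex beyond the first layer hears exactly one group of each type. The number of vertices satisfies $4KML^2\le N\le5KML^2$, and at least $8/9$ of them lie on long lines. Although type $0$ is in a large majority, no agent can tell which type that is.

**Lemma 3:** Place the agents on $\mathcal H(\mathbb A,L)$ uniformly at random, independently of their initial states, which include labels, memories, and random bits. Let $Z\in\mathbb A$ be independent of all of these. Suppose that the rewards at each vertex of type $c$ follow a common rule that depends only on $Z+c$, the earlier choices at that vertex, and independent noise. Fix a vertex $v$ and a blind policy. Then the initial state of the agent at $v$ and all messages that it receives are jointly independent of $Z$.

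**Proof:** Let $v$ have type $c_v$ and lie in layer $s+1$. The case $s=0$ is immediate, so let $s\ge1$.

For $1\le r\le j\le s$, let $[c,j,r]$ be the $r$th group of the short line of type $c$ and length $j$, with one exception: $[c_v,s,r]$ denotes the $r$th group of the line of $v$. That line has length greater than $s$, so all these groups are distinct. Let $\mathcal U$ be their union.

The vertex $v$ hears exactly the groups $[c,s,s]$ with $c\in\mathbb A$. The group $[c,j,r+1]$ hears exactly $[c,j,r]$ and the groups $[c',r,r]$ with $c'\ne c$. Hence, no link enters $\mathcal U$ from outside, not even from $v$. Moreover, for each $z\in\mathbb A$, the map $[c,j,r]\mapsto[c+z,j,r]$ gives an automorphism of the graph on $\mathcal U\cup\{v\}$ that fixes $v$.

Move the agents by this automorphism and change $Z$ from $z$ to $0$. The placement remains uniform. Every agent in $\mathcal U$ keeps its senders and its reward rule, and the agent at $v$ keeps its senders. The joint law in question is therefore the same for $Z=z$ as for $Z=0$. □

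**Theorem 3:** There is a fixed acyclic graph with $N=O(K^8\ln^2T)$ agents on which the following statements hold.

(a) An informed policy has regret $O(N\sqrt{T\ln K})$ against every oblivious opponent.

(b) Every blind policy has worst-case regret at least $N\sqrt{KT}/51$, even for Bernoulli rewards that are independent and identically distributed in time.

**Proof:** Take $\mathcal H(\mathbb Z_K,L)$ with $L=\lceil T/\tau_0\rceil=O(K^3\ln T)$.

(a) Divide time into $L$ blocks of length $\tau_0$, the last possibly shorter. On each line, let the group in layer $s$ serve team number $s-b$ of that line during block $b$. A team then advances by one layer per block, so each crew hears the preceding one. There are at most $5ML$ lines and fewer than $2L$ teams on each. Thus, there are at most $3N/K$ teams, each of size $K$. By Theorem 1, each has regret $O(K\sqrt{T\ln K})$.

(b) Identify the arms with $\mathbb Z_K$. Draw the placement and $Z\in\mathbb Z_K$ uniformly and independently. Put $\Delta=\sqrt{K/(32T)}$. At a vertex of type $c$, arm $Z+c$ has mean $1/2+\Delta$, and the other arms have mean $1/2$.

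Consider a vertex on a long line. By Lemma 3, its incoming messages act only as internal randomness. Let $m_k$ be the number of its choices of arm $k$. Let $\mathbb E_0$ denote the expectation when its own rewards are replaced by fair bits. Pinsker's inequality and (F3) give, as in [1],

$$\mathbb E[m_k\mid Z=k]\le\mathbb E_0m_k+T\Delta\sqrt{2\,\mathbb E_0m_k}.$$

Averaging over $k$ and using $\sum_km_k=T$, we obtain

$$\mathbb Em_Z\le T/K+T\Delta\sqrt{2T/K}\le3T/4.$$

Hence, the regret of this vertex against arm $Z$ is at least $\Delta T/4$. The regret of a vertex on a short line is at least $-\Delta T$. The total is at least

$$N\Delta T\Big(\frac89\cdot\frac14-\frac19\Big)=\frac{N\Delta T}{9}\ge\frac{N\sqrt{KT}}{51}. \tag{11}$$

Some placement and some value of $Z$ attain at least this average. □

By (F1) and (F2), the ratio of the best blind regret to the best informed regret is $O(\sqrt{K/\ln K})$ on every network. Theorem 3 shows that this order is attained.

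Revealing the out-degrees, as in push-sum methods [17], does not remove the gap. Add $5KML\le2N/L$ agents with no outgoing links and with fair bits as rewards. Connect each original agent to enough of them to make its out-degree $5KML$. The out-degrees of the original agents then carry no information, and Lemma 3 still holds for them. Assumption 1 implies $L>50$ and $L\ge K$. Thus, the new agents change only the constant in (b), and in (a) they can play independently.

In Theorem 3, an agent never hears back from its receivers. One may expect uniform connectedness to remove the difficulty, and Proposition 1 confirms this for oblivious opponents. It fails for adaptive ones.

**Theorem 4:** There is a family of time-varying networks with $N=O(K^32^K)$ agents, where $N$ does not depend on $T$, in which the graph is complete once every $\lfloor K/2\rfloor$ rounds. Against adaptive opponents, the following statements hold.

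(a) On every network in the family, an informed policy has regret $O(N\sqrt{T\ln K})$.

(b) Every blind policy has worst-case regret at least $N\sqrt{KT}/102$ on some network in the family.

**Proof:** Let $\mathbb A=\{0,1\}^K$ with addition modulo 2, and let $L=\lfloor K/2\rfloor$. Divide time into $J=\lceil T/L\rceil\le4T/K$ windows of length $L$, the last possibly shorter. In each window, the agents are placed on $\mathcal H(\mathbb A,L)$ in an arbitrary way, except that the graph in the last round of the window is complete.

(a) In each window, use the teams of Theorem 3(a) with blocks of one round. The complete graph passes the data of each team to its first crew in the next window. There are at most $3N/K$ teams in total. Theorem 1 applies, because even an adaptive opponent fixes the rewards of a round before that round.

(b) Draw the placements of the windows independently and uniformly, and draw an arm $k^*$ uniformly. Put $\Delta=1/\sqrt{32J}$. For each window, draw a fresh vector $Z\in\mathbb A$ with independent entries, of mean $1/2+\Delta$ at $k^*$ and $1/2$ elsewhere. At a vertex of type $c$, arm $k$ pays $(Z+c)_k$ if it has not yet been chosen there in the current window. Otherwise, it pays $1/2$.

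Fix a vertex and a round. Let $U$ be the set of arms chosen there in the current window, up to and including this round. Apply Lemma 3 conditionally on $k^*$ and on the earlier windows. The messages received so far in the window are independent of $Z$, and the agent's own rewards reveal only the entries it has chosen. Hence, every other entry retains its prior mean.

The expected regret against $k^*$ in this round is therefore $\Delta\Pr(k^*\notin U)$ on a long line. On a short line, it is at least $-\Delta$.

Let $\Pr_0$ be the law of the process when all entries of all the vectors $Z$ are fair. Since $|U|\le K/2$, the average of $\Pr_0(k\notin U)$ over $k$ is at least $1/2$. By (F3) and Pinsker's inequality, the law given $k^*=k$ is within total variation distance $\Delta\sqrt{2J}=1/4$ of $\Pr_0$. Thus, $\Pr(k^*\notin U)\ge1/4$.

As in (11), the average regret is at least $N\Delta T/9\ge N\sqrt{KT}/102$. Some arm $k^*$ and some sequence of placements attain at least this value. □

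## 5. Conclusion

We examined what bandit agents lose by not knowing who receives their messages. Against an oblivious opponent, they can pool their observations fully within strongly connected components. Any further gain on one fixed graph must be paid for on another. The worst-case loss relative to informed agents is a factor of order $\sqrt{K/\ln K}$, even when the graph is known up to isomorphism. Against an adaptive opponent, this loss persists under uniform connectedness.

Our policies use unrestricted messages, and we did not optimize the constants or the sizes of the networks. It remains open whether Theorem 4 holds with a number of agents polynomial in $K$.
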